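\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\barEp}{\bar{\mathrm{E}}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\mathrm{support}}
\newcommand{\sign}{\mathrm{sign}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Post-Selection Inference: An Elementary Proof]
{Post-Selection Inference for Logistic Regression with Many Controls:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the main results of
Belloni, Chernozhukov and Wei on inference for one coefficient of a sparse
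logistic regression. It covers the optimal instrument and double selection
estimators, the score statistic, the variance estimators, and uniformity over
models. The inequalities of Hoeffding and Bernstein provide one event of high
probability. On that event a single convexity lemma controls every Lasso and
Post-Lasso fit, and a single Taylor expansion gives the theorems. No empirical
process theory or moderate deviation theory is used, and the assumptions are
slightly weaker than the original ones. We also show that the original formula
for the pilot penalty loadings can leave the estimators undefined, and we
correct it by deleting a centering.
\end{abstract}

\maketitle

\section{Introduction}

Valid inference on one coefficient of a sparse regression is possible even when
the controls outnumber the observations. In linear models it can be based on
double selection \cite{BCH} or on a one-step correction of the Lasso
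\cite{ZZ,GBRD}. Belloni, Chernozhukov and Wei \cite{BCW}, henceforth BCW,
treated logistic regression. Their main results, Theorems 1 and 2 of \cite{BCW},
give the asymptotic normality of two post-selection estimators. The regressors
may be unbounded, the observations need not be identically distributed, the
sample is not split, and the penalties are explicit.

In this generality the known proofs are long. That of BCW uses the
Rudelson--Vershynin bound for sparse quadratic forms \cite{RV}, self-normalized
moderate deviations, symmetrization and contraction, and self-concordance
\cite{Bach}. It also imports from \cite{BCK} a theorem on the Lasso with
estimated weights. The later and more general treatment \cite{BCCW} goes through
uniform entropy bounds. Shorter arguments exist for one-step estimators and
decorrelated scores \cite{GBRD,NL,NTA}, but they concern other procedures, and
their primitive conditions call for bounded or light-tailed regressors.

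This paper proves both theorems of BCW from the inequalities of Hoeffding and
Bernstein, Lyapunov's central limit theorem, and elementary convexity. Three
observations make this possible.

First, the effect of the estimated weights and the Taylor remainder of the score
are both controlled by the Gram matrix weighted by $1+|z_i|$, where $z_i$ is the
instrument. BCW use the weight $z_i^2$. With one power fewer, their growth
conditions make each entry of the matrix accurate to $o(1/s)$, where $s$ is the
sparsity index. A union bound then replaces chaining.

Second, an entrywise bound controls the quadratic form at every vector, sparse
or not. We may therefore apply it to the sign vector of a Lasso solution, which
bounds the size of the selected model in one line.

Third, the logistic loss can be given curvature bounded away from zero without
moving any relevant minimizer. The seven penalized and refitted regressions in
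the procedure then become instances of one deterministic lemma.

One formula in \cite{BCW} needs a correction. The pilot penalty loadings given
in its appendix contain a centered second moment, and with that choice the
theorems are false in a degenerate case allowed by the assumptions. We use the
uncentered moment, as \cite[Comment 2.1]{BCK} does. Section \ref{Sec:Pilot}
gives the counterexample, and shows that our proof also covers the centered
loadings whenever they dominate the ideal ones.

Section \ref{Sec:Model} describes the model and the estimators, and Section
\ref{Sec:Main} states the results. Section \ref{Sec:Disc} discusses the pilot
loadings and credits the ingredients of the argument. The theorems are proved in
Appendix \ref{App:Main} from two lemmas, which are proved in Appendices
\ref{App:Lasso} and \ref{App:Ineq}. BCW pass through a result under high-level
conditions, their Theorem 3, which we neither use nor reprove.

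\subsection{Notation}
We write $\En[\cdot]=n^{-1}\sum_{i\le n}[\cdot]$,
$\barEp[\cdot]=\En[\Ep[\cdot]]$ and $\|t_i\|_{2,n}^2=\En[t_i^2]$. The Euclidean
norm is $\|\cdot\|$, the number of non-zero entries is $\|\cdot\|_0$, and
$\bar p=p\vee n$. The whole model may change with $n$. The relation
$a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
The bounds implicit in $O(\cdot)$ and $o(\cdot)$ are non-random and uniform in
the indices and vectors involved, and all claims are made for large $n$. A
vector is called \emph{sparse} if it has $O(s)$ non-zero entries.

\section{Setup and Method}\label{Sec:Model}

We observe an outcome $y_i\in\{0,1\}$, a regressor of interest $d_i\in\RR$ and
controls $x_i\in\RR^p$, for $i=1,\dots,n$. Put $X_i=(d_i,x_i')'$, with
coordinates numbered $0,\dots,p$, and identify $\theta\in\RR^p$ with
$(0,\theta')'$. With $G(t)=e^t/(1+e^t)$, the model is
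\begin{equation}\label{model}
\Ep[y_i\mid X_i]=G(X_i'\eta_0),\qquad \eta_0=(\alpha_0,\beta_0')',
\end{equation}
and the target is $\alpha_0$. The functions $G$, $G'$ and $|G''|$ are bounded by
one. Let $\epsilon_i=y_i-G(X_i'\eta_0)$ and
$w_i=G'(X_i'\eta_0)=\Ep[\epsilon_i^2\mid X_i]$. The optimal instrument is the
residual of a weighted projection,
\begin{equation}\label{instr}
z_i=d_i-x_i'\theta_0,\qquad \Ep[w_iz_ix_i]=0 .
\end{equation}
(BCW write $z_{0i}$ for $z_i$ and $v_i$ for $\sqrt{w_i}z_i$.) The information
for $\alpha_0$ and the ideal penalty loadings are
$$
J=\barEp[w_iz_i^2]=\barEp[w_iz_id_i],\qquad
\gamma_j=\{\barEp[(w_iz_ix_{ij})^2]\}^{1/2}.
$$

\subsection{The Two Estimators}
Let $\Lambda(\eta)=\En[\log(1+e^{X_i'\eta})-y_iX_i'\eta]$, and set
$$
\Psi_j=\|X_{ij}\|_{2,n},\qquad
\lambda=1.1\,n^{-1/2}\,\Phi^{-1}(1-0.05/\{n\vee p\log n\}).
$$
The \emph{refit} of a loss on a set $S$ is its minimizer among the vectors
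supported in $S$. Where a minimizer is not unique, any one may be taken.

\medskip\noindent\textbf{Step 1.}
Let $\hat\eta=(\hat\alpha,\hat\beta')'$ minimize
$\Lambda(\eta)+\frac{\lambda}{2}\sum_{j=0}^p\Psi_j|\eta_j|$. Let
$\tilde\eta=(\tilde\alpha,\tilde\beta')'$ be the refit of $\Lambda$ on
$\{0\}\cup\supp(\hat\beta)$, and put $\hat w_i=G'(X_i'\tilde\eta)$.

\medskip\noindent\textbf{Step 2.}
Let $W(\theta)=\frac12\En[\hat w_i(d_i-x_i'\theta)^2]$. The weighted Lasso with
loadings $\Gamma_j$ minimizes $W(\theta)+\lambda\sum_{j=1}^p\Gamma_j|\theta_j|$.
Run it first with the pilot loadings
\begin{equation}\label{pilot}
\Gamma_j^0=\hat\sigma\,\hat m\,\Psi_j,\qquad
\hat\sigma^2=\En[\hat w_id_i^2],\qquad
\hat m=\max_{i\le n,\,1\le k\le p}\sqrt{\hat w_i}\,|x_{ik}|/\Psi_k,
\end{equation}
and let $\bar\theta$ be the refit of $W$ on the selected support. Run it again
with
$$
\hat\Gamma_j=\|\hat w_ix_{ij}(d_i-x_i'\bar\theta)\|_{2,n}
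$$
to obtain $\hat\theta$. Let $\tilde\theta$ be the refit of $W$ on
$\supp(\hat\theta)$, and put $\hat z_i=d_i-x_i'\tilde\theta$.

\medskip\noindent\textbf{Step 3 (Optimal Instrument).}
Let $a_n=C/(\Psi_0\log n)$ for a constant $C>0$. The estimator $\check\alpha$
minimizes
$$
L_n(\alpha)=
\frac{\En[\{y_i-G(d_i\alpha+x_i'\tilde\beta)\}\hat z_i]^2}
{\En[\{y_i-G(d_i\alpha+x_i'\tilde\beta)\}^2\hat z_i^2]}
\qquad\text{over }\ \mathcal A=[\tilde\alpha-a_n,\tilde\alpha+a_n].
$$

\medskip\noindent\textbf{Step 3 (Double Selection).}
Let $\hat T=\supp(\hat\beta)\cup\supp(\hat\theta)$. The estimator
$\check\eta=(\check\alpha,\check\beta')'$ is the refit of $\Lambda$ on
$\{0\}\cup\hat T$.

\begin{remark}[Normalization and Penalty Level]
BCW normalize the regressors so that $\Psi_j=1$. We display these factors
because rescaling by sample moments would destroy independence. The penalty
levels of BCW are $\lambda_1=n\lambda/2$ and $\lambda_2=2n\lambda$. All we use
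about $\lambda$ is that
\begin{equation}\label{lam}
\lambda\asymp\sqrt{(\log\bar p)/n}
\quad\text{and}\quad
p\exp(-\rho_0^2n\lambda^2/2)\to0
\quad\text{for a constant }\rho_0\in(0,1).
\end{equation}
Here $\rho_0=0.95$ will do, since $n\lambda^2/2\sim1.21\log\bar p$. Each of the
three Lasso problems may have its own level obeying \eqref{lam}. This includes
the level $c'n^{-1/2}\Phi^{-1}(1-n^{-1/4}/(2p))$, $c'>1$, that appears in the
appendix of \cite{BCW}.
\end{remark}

\section{Main Theoretical Results}\label{Sec:Main}

\subsection{Inference under Primitive Assumptions}
Constants $0<c<C<\infty$ and positive sequences $\delta_n,\Delta_n\to0$ are
given.

\medskip\noindent\textbf{Condition L.}
(i) The vectors $(y_i,X_i)$ are independent and satisfy \eqref{model} and
\eqref{instr}, with $\|\beta_0\|_0+\|\theta_0\|_0\le s$, $s\ge1$, and
$\|\theta_0\|\le C$.
(ii) For all $h\in\RR^{1+p}$,
$$
\barEp[(X_i'h)^4]\le C\|h\|^4,\qquad \barEp[w_i(X_i'h)^2]\ge c\|h\|^2 .
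$$
Also $\min_j\gamma_j^2\ge c$ and $\Pr(\min_iw_i\ge c)\ge1-\Delta_n$.
(iii) With $K_q^q=\Ep[\max_i\|(X_i',z_i)\|_\infty^q]$,
$$
K_1^2s^2\log^2\bar p\le\delta_nn,\qquad K_4^4\,s\log\bar p\le\delta_nn .
$$

This is Condition L of \cite{BCW} with three requirements removed: a bound on
$\|\beta_0\|$, a third moment condition, and a factor $\log^3n$ in the last
inequality. Define
$$
\Sigma_n^2=1/J,\qquad Z_n=\Sigma_n\sqrt n\,\En[\epsilon_iz_i].
$$

\begin{theorem}[Inference based on the Optimal Instrument]\label{Thm:IV}
Under Condition L, the optimal instrument estimator satisfies
\begin{equation}\label{main}
\Sigma_n^{-1}\sqrt n(\check\alpha-\alpha_0)=Z_n+o_\Pr(1),\qquad
Z_n\rightsquigarrow N(0,1),
\end{equation}
and $nL_n(\alpha_0)=Z_n^2+o_\Pr(1)\rightsquigarrow\chi^2(1)$. In addition,
$\hat\Sigma_{kn}^2/\Sigma_n^2=1+o_\Pr(1)$ for $k=1,2$, where
$$
\hat\Sigma_{1n}^2=
\frac{\En[\{y_i-G(d_i\check\alpha+x_i'\tilde\beta)\}^2\hat z_i^2]}
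{\En[\hat w_id_i\hat z_i]^2},\qquad
\hat\Sigma_{2n}^2=\frac1{\En[\hat w_i\hat z_i^2]} .
$$
\end{theorem}

For double selection put $\check w_i=G'(X_i'\check\eta)$, and let
$\check X_i=(d_i,x_{i\hat T}')'$ collect the regressors of the last fit. (BCW
write $\supp(\check\beta)$ for this set of controls in their statement, and use
$\hat T$ in their proof. The instrument $\hat z_i$ is that of their Section 5.1.)

\begin{theorem}[Inference based on Double Selection]\label{Thm:DS}
Under Condition L, the double selection estimator satisfies \eqref{main}. In
addition, $\hat\Sigma_{kn}^2/\Sigma_n^2=1+o_\Pr(1)$ for $k=1,2$, where
$$
\hat\Sigma_{1n}^2=
\frac{\En[\{y_i-G(X_i'\check\eta)\}^2\hat z_i^2]}
{\En[\check w_id_i\hat z_i]^2},\qquad
\hat\Sigma_{2n}^2=\big(\En[\check w_i\check X_i\check X_i']^{-1}\big)_{11}.
$$
\end{theorem}

Because the model may change with $n$, the conclusions are uniform over the
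class $\mathcal P_n$ of laws that satisfy Condition L at sample size $n$.

\begin{corollary}[Uniform Validity]\label{Cor}
For either estimator, let $\hat\Sigma_n$ be $\Sigma_n$, $\hat\Sigma_{1n}$,
$\hat\Sigma_{2n}$ or $\hat\Sigma_{1n}\vee\hat\Sigma_{2n}$. Then
$$
\sup_{\Pr\in\mathcal P_n}\sup_{t\in\RR}
\big|\Pr\{\hat\Sigma_n^{-1}\sqrt n(\check\alpha-\alpha_0)\le t\}-\Phi(t)\big|\to0 .
$$
With $t_\xi=\Phi^{-1}(1-\xi/2)$, the regions
$\{\alpha:\sqrt n|\alpha-\check\alpha|\le t_\xi\hat\Sigma_n\}$ and
$\{\alpha\in\mathcal A:nL_n(\alpha)\le t_\xi^2\}$ cover $\alpha_0$ with
probability $1-\xi+o(1)$, uniformly over $\mathcal P_n$ and $\xi\in(0,1)$.
\end{corollary}

\subsection{Reduction to a Deterministic Problem}
Apart from the central limit theorem, all the probability in the proof is in the
next lemma. Put
$$
r=\lambda\sqrt s,\qquad Q(h)=\{\En[(1+|z_i|)(X_i'h)^2]\}^{1/2}.
$$

\begin{lemma}[The Good Event]\label{Lem:Event}
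Under Condition L we have $J\asymp1$ and $\gamma_j\asymp1$. There are constants
$c_1,C_1>0$ and $\rho\in(0,1)$, a non-random $K=K_n\ge1$ with
\begin{equation}\label{growth}
Ks\lambda\to0,\qquad K^2r\to0,\qquad \sqrt n\,r^2\to0,
\end{equation}
and events $\Omega_n$ with $\Pr(\Omega_n)\to1$, on which the following hold.
\begin{itemize}
\item[(a)] $\|X_i\|_\infty\le K$ and $w_i\ge c$ for all $i$.
\item[(b)] For all $h\in\RR^{1+p}$,
$$
c_1\|h\|-o(s^{-1/2})\|h\|_1\le\|X_i'h\|_{2,n}\le Q(h)
\le C_1\|h\|+o(s^{-1/2})\|h\|_1 .
$$
\item[(c)] $|\En[\epsilon_iX_{ij}]|\le\rho\lambda\Psi_j/2$ for $j\ge0$, and
$|\En[w_iz_ix_{ij}]|\le\rho\lambda\gamma_j$ for $j\ge1$.
\item[(d)] $\|w_iz_ix_{ij}\|_{2,n}=\gamma_j+o(1)$ for $j\ge1$.
\item[(e)] $\En[\epsilon_iz_i]=O(\lambda)$, and each of $\En[w_iz_id_i]$,
$\En[w_iz_i^2]$, $\En[\epsilon_i^2z_i^2]$ is $J+O(\lambda)$.
\end{itemize}
\end{lemma}

We refer to these properties by their letters. Two consequences will be used
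often. By (b),
\begin{equation}\label{equiv}
\|X_i'h\|_{2,n}\asymp Q(h)\asymp\|h\|
\qquad\text{whenever }\|h\|_1\lesssim\sqrt s\,\|h\| .
\end{equation}
This applies to sparse $h$, so $\Psi_j\asymp1$ and $\|z_i\|_{2,n}\asymp1$. By
(a), if $\eta$ is sparse and $\|\eta-\eta_0\|\lesssim r$, then
\begin{equation}\label{sup}
\max_i|X_i'(\eta-\eta_0)|\lesssim Ks\lambda\to0,
\qquad\text{so that}\qquad G'(X_i'\eta)=\{1+o(1)\}w_i .
\end{equation}

\begin{lemma}[Sparsity and Rates]\label{Lem:Rates}
On $\Omega_n$ the minimizers in Steps 1 and 2 and the refit $\check\eta$ exist,
and $|\hat T|\lesssim s$. Moreover
$\|\tilde\eta-\eta_0\|+\|\check\eta-\eta_0\|\lesssim r$, and
$\|\theta-\theta_0\|\lesssim r$ when $\theta$ is $\tilde\theta$ or the refit of
$W$ on $\hat T$.
\end{lemma}

\section{Discussion}\label{Sec:Disc}

\subsection{Relation to the Centered Pilot Loadings}\label{Sec:Pilot}
Algorithm B.1 of \cite{BCW} uses \eqref{pilot} with $\hat\sigma^2$ replaced by
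the sample variance of $\sqrt{\hat w_i}d_i$. Condition L does not prevent this
variance from vanishing.

To see this, let $d_i=1$ and $p=3n$, let the $x_{ij}$ be independent random
signs, and let the $y_i$ be independent fair coins, independent of the controls.
Then $\eta_0=0$, $\theta_0=0$, $w_i=1/4$ and $z_i=\Psi_j=K_q=1$. The original
Condition L holds with $s=1$. On $\Omega_n$, property (c) makes $0$ the only
penalized minimizer in Step 1. Hence $\tilde\beta=0$, the weights $\hat w_i$ are
all equal, and the centered loadings are zero. The matrix $(x_{ij})$ has rank
$n$ with probability tending to one, since each of its $3n$ columns avoids a
given proper subspace with probability at least $1/2$. The pilot fit then
interpolates $d_i$. So $\hat\Gamma_j=0$, the second fit interpolates too, and
$\hat z_i=0$ for all $i$. Thus $L_n=0/0$. Double selection does not determine
$\check\alpha$ either, because $\Lambda$ is constant in the direction
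$(1,-\hat\theta')'$.

Some correction is therefore necessary. Our proof uses $\hat\sigma$ only through
the bounds $\hat\sigma\lesssim1$ and
\begin{equation}\label{dominate}
\Gamma_j^0\ge\{1-o(1)\}\gamma_j\qquad\text{for all }j .
\end{equation}
Centering preserves the first. Hence all our results hold for the centered
loadings whenever \eqref{dominate} has probability tending to one. The centered
$\hat\sigma^2$ equals $V_n+o_\Pr(1)$, where
$V_n=\barEp[w_id_i^2]-\barEp[\sqrt{w_i}d_i]^2$. By Step 3 of the proof of Lemma
\ref{Lem:Rates}, it is enough that $V_n\ge J$, which is true if
$\barEp[\sqrt{w_i}d_i]=0$. It is also enough that $V_n\gtrsim1$ and
$\hat m\to\infty$ in probability.

\subsection{Relation to Earlier Arguments}
The estimators and the theorems are due to BCW, as is the observation that
double selection solves the instrumental estimating equation. Most of our
individual tools are also known. Entrywise control of a Gram matrix is used for
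restricted eigenvalues in \cite{GB}, and two-sided bounds of the form (b) appear
in \cite{ANW}. Optimality conditions give rates for convex losses in \cite{HZ}
and sparsity bounds in \cite{BRT,BC}. They are used in \cite{Led} to compare a
least squares refit with the Lasso. Expanding the sample score and applying
H\"older's inequality is the method of \cite{GBRD,NL}. Modifying a convex loss
away from the truth is a familiar localization device.

What we add is an arrangement in which these tools suffice under Condition L.
The weight in $Q$ is the main point. With the weight $z_i^2$, Bernstein's
inequality would give an entrywise error of order $K^2\lambda$, and Condition L
does not imply $sK^2\lambda\to0$. With the weight $|z_i|$ the error is of order
$K\lambda$, and $sK\lambda\to0$ does follow. Inequality \eqref{split} below
shows that the smaller weight is enough.

\appendix

\section{Proofs of Theorems}\label{App:Main}

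\begin{proof}[Proof of Theorems \ref{Thm:IV} and \ref{Thm:DS}]
The variables $\epsilon_iz_i$ are independent and centered, with
$\barEp[\epsilon_i^2z_i^2]=J\asymp1$ and $\barEp[\epsilon_i^4z_i^4]\lesssim1$.
Lyapunov's theorem gives $Z_n\rightsquigarrow N(0,1)$. From now on we work on
$\Omega_n$. Since $\sqrt n\,r^2\to0$, \eqref{main} will follow from
\begin{equation}\label{goal}
J(\check\alpha-\alpha_0)=\En[\epsilon_iz_i]+O(r^2).
\end{equation}

Step 1. (Expansion of the Score)
Let $\eta=(\alpha,\beta')'=\eta_0+h$ and $\theta=\theta_0+\tau$ be sparse, with
$\|\beta-\beta_0\|+\|\tau\|\lesssim r$. Put $D_i=G(X_i'\eta)-G(X_i'\eta_0)$, so
that $|D_i|\le|X_i'h|$ and $|D_i-w_iX_i'h|\le(X_i'h)^2$. Then
\begin{align*}
M(\eta,\theta)&:=\En[\{y_i-G(X_i'\eta)\}(d_i-x_i'\theta)]
=\En[(\epsilon_i-D_i)(z_i-x_i'\tau)]\\
&\phantom{:}=\En[\epsilon_iz_i]-\En[w_iz_iX_i]'h-\En[\epsilon_ix_i]'\tau
-\En[(D_i-w_iX_i'h)z_i]+\En[D_ix_i'\tau].
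\end{align*}
By (c) and (e), $\En[w_iz_iX_i]'h=J(\alpha-\alpha_0)+O(\lambda\|h\|_1)$ and
$\En[\epsilon_ix_i]'\tau=O(\lambda\|\tau\|_1)$. The last two terms are bounded
in absolute value by $Q(h)^2$ and $Q(h)Q(\tau)$. Sparsity gives
$\lambda\|h\|_1\lesssim r\|h\|$ and $Q(h)\lesssim\|h\|$, and likewise for
$\tau$. Therefore
\begin{equation}\label{expand}
M(\eta,\theta)=\En[\epsilon_iz_i]-J(\alpha-\alpha_0)
+O(r^2+|\alpha-\alpha_0|^2).
\end{equation}

Step 2. (Double Selection)
The residuals $y_i-G(X_i'\check\eta)$ are orthogonal in the sample to $d_i$ and
to $x_{ij}$, $j\in\hat T$. As $\tilde\theta$ is supported in $\hat T$, this
gives $M(\check\eta,\tilde\theta)=0$. Now \eqref{goal} follows from
\eqref{expand} and Lemma \ref{Lem:Rates}.

Step 3. (Optimal Instrument)
Write $M(\alpha)=M((\alpha,\tilde\beta')',\tilde\theta)$. We have
$|\tilde\alpha-\alpha_0|\lesssim r=o(a_n)$, because $r=o(n^{-1/4})$ and
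$a_n\asymp1/\log n$. So \eqref{expand} gives
$M(\tilde\alpha\pm a_n)=\mp\{J+o(1)\}a_n$, and $M$ has a zero in $\mathcal A$.
The denominator of $L_n$ is positive, since $\|\hat z_i\|_{2,n}\asymp1$ by
\eqref{equiv} and $0<G<1$. Hence every minimizer $\check\alpha$ is a zero of
$M$. Since $|\check\alpha-\alpha_0|=o(1)$, \eqref{expand} and (e) give
$|\check\alpha-\alpha_0|\lesssim\lambda+r^2\lesssim r$. A second use of
\eqref{expand} gives \eqref{goal}.

Step 4. (Variance Estimators and the Score Statistic)
Let $\eta$ and $\theta$ be sparse and within $O(r)$ of $\eta_0$ and $\theta_0$,
and put $\zeta_i=d_i-x_i'\theta$. By \eqref{equiv},
$\|\zeta_i-z_i\|_{2,n}\to0$, while $\|d_i\|_{2,n}$ and $\|z_i\|_{2,n}$ are
bounded. By \eqref{sup}, $G'(X_i'\eta)$ and $\{y_i-G(X_i'\eta)\}^2$ are
uniformly within $o(1)$ of $w_i$ and $\epsilon_i^2$. The Cauchy--Schwarz
inequality and (e) show that each of
\begin{equation}\label{moments}
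\En[G'(X_i'\eta)d_i\zeta_i],\qquad \En[G'(X_i'\eta)\zeta_i^2],\qquad
\En[\{y_i-G(X_i'\eta)\}^2\zeta_i^2]
\end{equation}
equals $J+o(1)$. This settles both variance estimators of Theorem \ref{Thm:IV}
and the first of Theorem \ref{Thm:DS}. For the remaining one, the matrix is
invertible by \eqref{equiv} and \eqref{sup}, and
$\check w_i=\{1+o(1)\}\hat w_i$. Partitioned inversion gives
$$
\hat\Sigma_{2n}^{-2}
=\min_{\supp(\theta)\subseteq\hat T}\En[\check w_i(d_i-x_i'\theta)^2]
=\{1+o(1)\}\min_{\supp(\theta)\subseteq\hat T}2W(\theta).
$$
The last minimum is attained at the refit of $W$ on $\hat T$, so it is $J+o(1)$
by Lemma \ref{Lem:Rates} and \eqref{moments}. Finally, \eqref{expand} and
\eqref{moments} at $\alpha=\alpha_0$ yield
\[
nL_n(\alpha_0)=\frac{\{\sqrt n\,\En[\epsilon_iz_i]+o(1)\}^2}{J+o(1)}
=Z_n^2+o_\Pr(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The proof above applies along any subsequence of sample sizes and any choice of
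laws from $\mathcal P_n$, and it shows that $\alpha_0\in\mathcal A$ on
$\Omega_n$. Distribution functions that converge to a continuous distribution
function do so uniformly. Hence there is no such subsequence along which one of
the stated errors stays away from zero.
\end{proof}

\section{Auxiliary Results for Penalized and Refitted Estimators}\label{App:Lasso}

This appendix is deterministic: we fix a sample in $\Omega_n$.

\subsection{A Lemma for Losses with Bounded Curvature}

\begin{lemma}[Lasso and Post-Lasso]\label{Lem:Lasso}
Let $(U_i)$ be either $(X_i)$ or $(x_i)$, and let $F(b)=\En[\ell_i(U_i'b)]$,
where $c/2\le\ell_i''\le1$ on $\RR$. Let $|b|_\pi=\sum_j\pi_j|b_j|$, where
$\pi_j\asymp\nu$ for some $\nu>0$. Suppose that $b_0$ is sparse and that, for a
constant $\rho_1<1$,
\begin{equation}\label{score}
|h'\nabla F(b_0)|\le\rho_1|h|_\pi+O(\nu\sqrt s)\|h\|\qquad\text{for all }h .
\end{equation}
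Then $F+|\cdot|_\pi$ has a minimizer, and every minimizer $\hat b$ is sparse and
satisfies $\|\hat b-b_0\|\lesssim\nu\sqrt s$. If $S\supseteq\supp(\hat b)$ and
$|S|\lesssim s$, then the refit $\tilde b$ of $F$ on $S$ exists and
$\|\tilde b-b_0\|\lesssim\nu\sqrt s$.
\end{lemma}

\begin{proof}
A minimizer exists because $F$ is continuous and bounded below. Put
$g=-\nabla F(\hat b)$. Optimality means that $|g_j|\le\pi_j$ for all $j$, with
$g_j=\pi_j\sign(\hat b_j)$ when $\hat b_j\ne0$. We test $g$ against three
vectors. Each time we use the mean value theorem: for any $b$ and $h$ there are
$\omega_i\in[c/2,1]$ such that
\begin{equation}\label{mvt}
\nabla F(b+h)-\nabla F(b)=\En[\omega_iU_iU_i']h .
\end{equation}

Step 1. (Rate)
Let $h=\hat b-b_0$ and $T=\supp(b_0)$. For $j\notin T$ we have
$h_jg_j=\pi_j|h_j|$, so
$$
h'g\ge|h|_\pi-2\sum_{j\in T}\pi_j|h_j|\ge|h|_\pi-O(\nu\sqrt s)\|h\| .
$$
By \eqref{mvt} and \eqref{score},
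$$
\tfrac c2\|U_i'h\|_{2,n}^2\le-h'g-h'\nabla F(b_0)
\le-(1-\rho_1)|h|_\pi+O(\nu\sqrt s)\|h\| .
$$
The left side is non-negative, so $\|h\|_1\lesssim\sqrt s\|h\|$ and
\eqref{equiv} applies. The same display then gives
$\|U_i'h\|_{2,n}\asymp\|h\|\lesssim\nu\sqrt s$.

Step 2. (Sparsity)
Let $u=\sign(\hat b)$ and $m=\|\hat b\|_0$, so that $\|u\|^2=\|u\|_1=m$ and
$u'g=|u|_\pi\asymp\nu m$. By \eqref{mvt},
$u'g\le|u'\nabla F(b_0)|+\|U_i'u\|_{2,n}\|U_i'h\|_{2,n}$. Using \eqref{score},
Step 1 and then (b), we get
$$
\nu m\lesssim(1-\rho_1)|u|_\pi\lesssim\nu\sqrt s\,\{\|u\|+\|U_i'u\|_{2,n}\}
\lesssim\nu\sqrt{sm}+o(1)\,\nu m .
$$
Hence $m\lesssim s$.

Step 3. (Refit)
By \eqref{equiv}, $F$ is strongly convex on the vectors supported in $S$, so
$\tilde b$ exists and is unique. The vector $v=\tilde b-\hat b$ is supported in
$S$, so $v'\nabla F(\tilde b)=0$. By \eqref{equiv} and \eqref{mvt},
$$
\|v\|^2\lesssim v'\{\nabla F(\tilde b)-\nabla F(\hat b)\}=v'g\le|v|_\pi
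\lesssim\nu\sqrt s\,\|v\| .
$$
Together with Step 1 this proves the last claim.
\end{proof}

\subsection{Application to the Logistic and Weighted Regressions}

\begin{proof}[Proof of Lemma \ref{Lem:Rates}]
Step 1. (Logistic Fits)
Let $\ell_i$ have second derivative $G'\vee(c/2)$, and the same value and slope
as $t\mapsto\log(1+e^t)-y_it$ at $t=X_i'\eta_0$. Since $w_i\ge c$ and $G'$ is
$1$-Lipschitz, the two functions agree for $|t-X_i'\eta_0|\le c/2$. Thus
$F(\eta)=\En[\ell_i(X_i'\eta)]$ equals $\Lambda(\eta)$ on the ball
$$
\mathcal B=\{\eta:\|\eta-\eta_0\|_1\le c/(2K)\}.
$$
As $\nabla F(\eta_0)=-\En[\epsilon_iX_i]$, property (c) gives \eqref{score} with
$\pi_j=\lambda\Psi_j/2$ and $\nu=\lambda$. The penalized minimizers and refits
of $F$ described in Lemma \ref{Lem:Lasso} are therefore sparse and within $O(r)$
of $\eta_0$. Their $\ell_1$-distance to $\eta_0$ is $O(s\lambda)=o(1/K)$, so
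they are interior to $\mathcal B$.

In each of these problems, replacing $F$ by $\Lambda$ leaves the solution set
unchanged. Indeed, the old solutions solve the new problem locally, hence
globally by convexity, so the two problems have the same solutions in
$\mathcal B$. The new solution set is convex and misses the boundary of
$\mathcal B$, so it has no point outside $\mathcal B$.

It follows that $\hat\beta$ is sparse and $\|\tilde\eta-\eta_0\|\lesssim r$. The
same bound will hold for $\check\eta$ once we know that $\hat\theta$ is sparse.
By \eqref{sup}, $\hat w_i=\{1+o(1)\}w_i\in[c/2,1]$.

Step 2. (Estimated Weights)
Suppose that, for some $\kappa>0$, the loadings satisfy
\begin{equation}\label{load}
\Gamma_j\ge\{1-o(1)\}\gamma_j\quad\text{and}\quad\Gamma_j\asymp\kappa
\qquad\text{for all }j .
\end{equation}
Then $\kappa\gtrsim1$. We have
$-\nabla W(\theta_0)=\En[w_iz_ix_i]+\En[(\hat w_i-w_i)z_ix_i]$, and (c) bounds
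the coordinates of the first term by $\rho\lambda\gamma_j$. For the second term,
use $|\hat w_i-w_i|\le|X_i'(\tilde\eta-\eta_0)|$ and apply the Cauchy--Schwarz
inequality with $|z_i|^{1/2}$ in each factor. By (b), for all $h\in\RR^p$,
\begin{equation}\label{split}
|\En[(\hat w_i-w_i)z_ix_i'h]|\le Q(\tilde\eta-\eta_0)\,Q(h)
\le O(r)\|h\|+o(\lambda)\|h\|_1 .
\end{equation}
So $W$ satisfies \eqref{score} at $\theta_0$, with $\pi_j=\lambda\Gamma_j$,
$\nu=\kappa\lambda$ and $\rho_1=(1+\rho)/2$. By Lemma \ref{Lem:Lasso} the
weighted Lasso is sparse, and the refit on any set of size $O(s)$ containing its
support is within $O(\kappa r)$ of $\theta_0$.

Step 3. (Loadings)
Let $\tilde\gamma_j=\|\hat w_iz_ix_{ij}\|_{2,n}$, which is $\gamma_j+o(1)$ by
(d). By (e) and the Cauchy--Schwarz inequality,
\begin{align*}
\tilde\gamma_j^2&\le\hat m^2\Psi_j^2\,\En[\hat w_iz_i^2]
=\hat m^2\Psi_j^2\{J+o(1)\},\\
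\hat\sigma^2&\ge\{1-o(1)\}\,\En[w_iz_id_i]^2/\En[w_iz_i^2]=J-o(1).
\end{align*}
Thus the pilot loadings satisfy \eqref{load} with
$\kappa=\hat\sigma\hat m\lesssim K$. By Step 2, $\bar\theta$ is sparse and
$\|\bar\theta-\theta_0\|\lesssim Kr$. The triangle inequality and \eqref{equiv}
now give
$$
|\hat\Gamma_j-\tilde\gamma_j|\le K\|x_i'(\bar\theta-\theta_0)\|_{2,n}
\lesssim K^2r\to0 .
$$
So the final loadings satisfy \eqref{load} with $\kappa=1$. By Step 2,
$\hat\theta$ is sparse, $|\hat T|\lesssim s$, and the refits of $W$ on
$\supp(\hat\theta)$ and on $\hat T$ are within $O(r)$ of $\theta_0$. Step 1 then
gives the claim for $\check\eta$.
\end{proof}

\section{Auxiliary Inequalities}\label{App:Ineq}

We use the inequalities of Hoeffding and Bernstein in the following form
\cite[Theorems 2.8 and 2.10]{BLM}. Let $\xi_1,\dots,\xi_n$ be independent and
let $t>0$. If each $\xi_i$ lies in an interval of length $l_i$, then with
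probability at least $1-2e^{-t}$
\begin{equation}\label{hoeff}
|\En[\xi_i]-\barEp[\xi_i]|\le\|l_i\|_{2,n}\sqrt{t/(2n)} .
\end{equation}
If $|\xi_i|\le B$ and $\barEp[\xi_i^2]\le V^2$, then with probability at least
$1-2e^{-t}$
\begin{equation}\label{bern}
|\En[\xi_i]-\barEp[\xi_i]|\le V\sqrt{2t/n}+Bt/n .
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lem:Event}]
Since $z_i=X_i'(1,-\theta_0')'$ and $\|\theta_0\|\le C$, Condition L(ii) gives
$\barEp[z_i^4]\lesssim1$, $J\asymp1$ and $\gamma_j\asymp1$. We show that each of
(a)--(e) holds with probability tending to one, and let $\Omega_n$ be the
intersection. Property (e) follows from Chebyshev's inequality, because the four
averages have variance $O(1/n)$ and $n\lambda^2\to\infty$.

Step 1. (Truncation)
H\"older's inequality gives
$c\le\barEp[d_i^2]\le\barEp[|d_i|]^{2/3}\barEp[d_i^4]^{1/3}$, so
$1\lesssim K_1\le K_4$. Put $K=\delta_n^{-1/8}K_1$, which tends to infinity. By
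Condition L(iii) and \eqref{lam}, the squares of the three quantities in
\eqref{growth} are $O(\delta_n^{3/4})$, $O(\delta_n^{1/2})$ and $O(\delta_n)$.

Let $R_i=\|(X_i',z_i)\|_\infty$, $I_i=1\{R_i\le K\}$ and
$A=\{I_1=\dots=I_n=1\}$. By Markov's inequality $\Pr(A)\to1$, which with
Condition L(ii) gives (a). The events ``$I_i$ is the only indicator that
vanishes'' are disjoint, so independence yields
$$
\Pr(A)\sum_{i=1}^n\Ep[R_i^k(1-I_i)]\le\Ep\big[1_{A^c}\max_iR_i^k\big],
\qquad k=0,4 .
$$
Consequently
\begin{equation}\label{tail}
\barEp[1-I_i]=o(1/n),\qquad\barEp[R_i^4(1-I_i)]\lesssim K_4^4/n\to0 .
\end{equation}
On $A$ the factor $I_i$ may be inserted into any sample average.

Step 2. (Gram Matrices)
Let $\omega_i$ stand for either $1$ or $1+|z_i|$. Apply \eqref{bern} to
$\xi_i=I_i\omega_iX_{ij}X_{ik}$, with $B=2K^3$, $V\lesssim K$ and
$t=3\log\bar p$. By a union bound over $(j,k)$, with probability tending to one
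all the deviations are $O(K\lambda+K^3\lambda^2)=O(K\lambda)=o(1/s)$. If $A$
also occurs, then for all $h$
$$
\big|\En[\omega_i(X_i'h)^2]-\barEp[I_i\omega_i(X_i'h)^2]\big|
\le o(1/s)\|h\|_1^2 .
$$
By the Cauchy--Schwarz inequality, Condition L(ii) and \eqref{tail}, the
expectation here is $O(\|h\|^2)$ and is at least
$$
\barEp[(X_i'h)^2]-\{\barEp[1-I_i]\,\barEp[(X_i'h)^4]\}^{1/2}
\ge\{c-o(1)\}\|h\|^2 .
$$
Taking square roots gives (b).

Step 3. (Scores)
Take $t=\rho_0^2n\lambda^2/2$, so that $(p+1)e^{-t}\to0$ by \eqref{lam}, and let
$\rho=(1+\rho_0)/2$. Given the regressors, the variables $\epsilon_iX_{ij}$ are
independent, centered, and lie in intervals of length $|X_{ij}|$. The bound in
\eqref{hoeff} is then $\rho_0\lambda\Psi_j/2$, and a union bound gives the first
half of (c).

Next let $\xi_i=I_iw_iz_ix_{ij}$. By \eqref{instr} and \eqref{tail},
$|\barEp[\xi_i]|\le\gamma_j\barEp[1-I_i]^{1/2}=o(\lambda)$. With $B=K^2$ and
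$V=\gamma_j$, the bound in \eqref{bern} is
$\rho_0\lambda\gamma_j+O(K^2\lambda^2)=\rho_0\lambda\gamma_j+o(\lambda)$. A
union bound gives the second half of (c).

Step 4. (Ideal Loadings)
Let $\xi_i=I_i(w_iz_ix_{ij})^2$. By \eqref{tail},
$\barEp[\xi_i]=\gamma_j^2+o(1)$. With $B=K^4$, $V=K^2\gamma_j$ and the same $t$,
the bound in \eqref{bern} is $O(K^2\lambda+K^4\lambda^2)=o(1)$. A union bound
gives (d).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright. Fast global
convergence of gradient methods for high-dimensional statistical recovery.
\emph{Ann. Statist.} 40, 2012.

\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression.
\emph{Electron. J. Stat.} 4, 2010.

\bibitem{BC} A. Belloni and V. Chernozhukov. Least squares after model selection
in high-dimensional sparse models. \emph{Bernoulli} 19, 2013.

\bibitem{BCCW} A. Belloni, V. Chernozhukov, D. Chetverikov and Y. Wei. Uniformly
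valid post-regularization confidence regions for many functional parameters in
Z-estimation framework. \emph{Ann. Statist.} 46, 2018. arXiv:1512.07619.

\bibitem{BCH} A. Belloni, V. Chernozhukov and C. Hansen. Inference on treatment
effects after selection among high-dimensional controls.
\emph{Rev. Econ. Stud.} 81, 2014.

\bibitem{BCK} A. Belloni, V. Chernozhukov and K. Kato. Valid post-selection
inference in high-dimensional approximately sparse quantile regression models.
arXiv:1312.7186, version of June 2016.

\bibitem{BCW} A. Belloni, V. Chernozhukov and Y. Wei. Post-selection inference
for generalized linear models with many controls. arXiv:1304.3969, version of
March 2016.

\bibitem{BRT} P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis
of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
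Inequalities}. Oxford University Press, 2013.

\bibitem{HZ} J. Huang and C.-H. Zhang. Estimation and selection via absolute
penalized convex minimization and its multistage adaptive applications.
\emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{Led} J. Lederer. Trust, but verify: benefits and pitfalls of
least-squares refitting in high dimensions. arXiv:1306.0113, 2013.

\bibitem{NTA} B. T. Nguyen, B. Thirion and S. Arlot. A conditional randomization
test for sparse logistic regression in high-dimension. arXiv:2205.14613, 2022.

\bibitem{NL} Y. Ning and H. Liu. A general theory of hypothesis tests and
confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45,
2017.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier
and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{GB} S. van de Geer and P. B\"uhlmann. On the conditions used to prove
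oracle results for the Lasso. \emph{Electron. J. Stat.} 3, 2009.

\bibitem{GBRD} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On
asymptotically optimal confidence regions and tests for high-dimensional models.
\emph{Ann. Statist.} 42, 2014.

\bibitem{ZZ} C.-H. Zhang and S. S. Zhang. Confidence intervals for low
dimensional parameters in high dimensional linear models.
\emph{J. R. Stat. Soc. B} 76, 2014.

\end{thebibliography}

\end{document}
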